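# On the optimal partition and the degree of singularity in semidefinite optimization with generic constraint matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When strict complementarity fails, the known bounds for identifying the optimal partition of a semidefinite optimization problem of order $n$ depend on $2^d$, where the degree of singularity $d$ can be as large as $n-1$. We ask how degenerate a problem satisfying the interior point condition can be if its $m$ constraint matrices are generic, while the right-hand side and the objective are chosen afterwards in the worst possible way. We determine the dimensions of all non-strictly complementary optimal partitions that occur on an open set of constraint matrices. The defect in strict complementarity can still be $n-2$. In contrast, generic constraint matrices force $d\le 6\sqrt n+5$. With $\bar m=\min\{m,\,n(n+1)/2-m\}\ge1$, the best generic bound on $d$ has order $\min\{\bar m,\sqrt n\}$, and it equals $(2+o(1))\sqrt{n-\sqrt{2\bar m}}$ if $\bar m/n\to\infty$. The lower bounds hold on nonempty open sets of constraint matrices. They come from problems whose central paths have an eigenvalue that vanishes no faster than $\mu^{2^{1-d}}$.

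**Key words.** Semidefinite optimization, Optimal partition, Degree of singularity, Facial reduction, Genericity, Central path

**AMS subject classifications.** 90C22, 90C51, 14M15

## 1. Introduction

Let $\mathbb S^n$, $n\ge2$, be the space of real symmetric $n\times n$ matrices, with $C\bullet X:=\operatorname{tr}(CX)$. We consider the semidefinite optimization (SDO) problems

$$(P)\quad \min\{C\bullet X\mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty\ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\}.$$

Put $\tau(x):=x(x+1)/2$ for $x\ge0$, $\tau(x):=0$ for $x<0$, and $\bar n:=\tau(n)$. The matrices $A^i$ are linearly independent, and $1\le m\le\bar n-1$. We write

$$\mathcal A:=\operatorname{span}\{A^1,\dots,A^m\},\qquad \mathcal L:=\mathcal A^\perp,\qquad \bar m:=\min\{m,\bar n-m\}.$$

An *instance* of $\mathcal A$ is a choice of $(b,C)$ for which the interior point condition holds, i.e., both problems have positive definite feasible solutions. For every $\mu>0$, an instance has a unique central solution, which is a feasible pair with $X(\mu)S(\mu)=\mu I$.

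The ranges of the primal and of the dual optimal matrices span orthogonal subspaces $\mathcal B$ and $\mathcal N$. Together with $\mathcal T:=(\mathcal B+\mathcal N)^\perp$, they form the optimal partition [5], and strict complementarity means $\mathcal T=\{0\}$. Mohammad-Nezhad and Terlaky [9] studied the identification of this partition from central solutions. Using Sturm's error bound [16], they bounded the eigenvalues belonging to $\mathcal T$ by a multiple of $\mu^\gamma$, where $\gamma=2^{-d}$ and $d$ is the degree of singularity. Their iteration bound therefore contains the factor $2^d$. One always has $d\le n-1$, and equality holds for the following variant of Sturm's example:

$$\min\{X_{nn}\mid X_{11}=1,\ X_{jj}=X_{1,j+1}\ (2\le j\le n-1),\ X\succeq0\}.\tag{1}$$

Two situations are well understood. If $b$ and $C$ are generic, then strict complementarity holds [1, 14]. If all the data are generic, then also $\tau(\dim\mathcal B)\le m$ and $\tau(\dim\mathcal N)\le\bar n-m$; see [1, 10, 11]. If all the data may be special, then $d$ can be large. Pataki [12] gives a normal form for all problems without strict complementarity, and characterizes when the degree of singularity equals the number of constraints. Sremac, Woerdeman and Wolkowicz [15] relate a large degree to slow convergence. For particular structured constraints, the failure of strict complementarity and the worst degree of singularity are studied in [4, 6, 17].

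In this paper, we consider the situation in between. The constraint matrices are generic, but $b$ and $C$ are arbitrary and may depend on them. This is the case, for example, when $b$ consists of random measurements of a planted matrix. It is also the relevant family for the rounding procedure of [9], whose output is an exact solution of a problem with the same constraint matrices and different $(b,C)$. To our knowledge, the worst case over this family has not been studied.

Genericity does little to restrict $\mathcal T$. Apart from trivial conditions, it restricts only the difference $\dim\mathcal B-\dim\mathcal N$ (Theorem 7). However, it reduces the worst degree of singularity from order $n$ to order $\sqrt n$, for all $b$ and $C$ at once. We show that this order is exact when $\bar m\ge\sqrt n$, and we find the leading constant when $\bar m/n\to\infty$ (Theorem 13).

The upper bound is a dimension count, in the tradition of [1, 10], applied to an entire facial reduction sequence. A step at a face of rank $v$ imposes about $|\tau(v)-m|$ conditions on $\mathcal A$, and all the steps must share the parameters of a single flag in $\mathbb R^n$. For the lower bound we use chains of the kind seen in (1) and in [7, 13, 16]. The new point is to make such a chain survive every small perturbation of $\mathcal A$.

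Section 2 contains the definitions, and Section 3 treats the dimensions of the partition. Sections 4 and 5 prove the upper and lower bounds on $d$. Section 6 gives the consequences for the central path.

For a subspace $V\subseteq\mathbb R^n$, let $P_V$ be the orthogonal projector, $\mathbb S(V)$ the symmetric matrices with range in $V$, and $Z|_V:=P_VZP_V$. For $V\subseteq V'$ we write $V'\ominus V:=V'\cap V^\perp$. The $i$th largest eigenvalue of $X$ is $\lambda_{[i]}(X)$. For every subspace $\mathcal M\subseteq\mathbb S^n$,

$$\mathcal M|_V=\mathbb S(V)\cap\big(\mathcal M^\perp\cap\mathbb S(V)\big)^\perp.\tag{2}$$

We recall two standard facts.

**LEMMA 1** ([3]). *Let $\mathcal M\subseteq\mathbb S^n$ be a subspace and $0\preceq\bar X\in\mathbb S(V)$. Either some $X\in\mathbb S(V)$ with $X-\bar X\perp\mathcal M$ is positive definite on $V$, or some $Z\in\mathcal M$ satisfies $Z\bullet\bar X=0$ and $0\ne Z|_V\succeq0$.*

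Fix an ordered orthonormal basis $(E_p)$ of $\mathbb S^n$ and a set $\Pi$ of $m$ positions, called *pivots*. For $z=(z_{pq})_{p\in\Pi,\,q\notin\Pi}$, let

$$A_p:=E_p+\sum_{q\notin\Pi}z_{pq}E_q,\qquad X_q:=E_q-\sum_{p\in\Pi}z_{pq}E_p.\tag{3}$$

The $A_p$ span a space $\mathcal A(z)$, and the $X_q$ span its orthogonal complement. The map $z\mapsto\mathcal A(z)$ is a chart of the Grassmannian of $m$-dimensional subspaces. An *inversion* is a pair $(p,q)$ with $p\in\Pi$, $q\notin\Pi$ and $q<p$.

**LEMMA 2** (Section 6 in [8]). *The Grassmannian is the disjoint union of the Schubert cells*
$$\Omega_\Pi:=\{\mathcal A(z)\mid z_{pq}=0\text{ for all inversions }(p,q)\}.$$
*The codimension of $\Omega_\Pi$ is the number of inversions.*

## 2. Optimal partition and degree of singularity

The *type* of an instance is $(r,t,s):=(\dim\mathcal B,\dim\mathcal T,\dim\mathcal N)$. For a subspace $\mathcal M\subseteq\mathbb S^n$ and $\bar X\succeq0$, put $F(\mathcal M,\bar X):=\{X\succeq0\mid X-\bar X\perp\mathcal M\}$.

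**DEFINITION 3.** *Let $V_0$ be the span of the ranges of the matrices in $F(\mathcal M,\bar X)$. A reducing chain of length $\ell$ consists of subspaces $V_0\subsetneq\dots\subsetneq V_\ell=\mathbb R^n$ and matrices $Z_1,\dots,Z_\ell\in\mathcal M$ such that $Z_j\bullet\bar X=0$, $Z_j|_{V_j}\succeq0$, and the kernel of $Z_j|_{V_j}$ in $V_j$ is $V_{j-1}$. The least length of a reducing chain is denoted by $\operatorname{sd}(\mathcal M,\bar X)$.*

A chain is *greedy* if every $Z_j|_{V_j}$ has the largest possible rank for the given $V_j$. Applying Lemma 1 from the top down shows that greedy chains exist.

**LEMMA 4** (Theorem 3.3 in [16]). *Let $d=\operatorname{sd}(\mathcal M,\bar X)$. If $X\succeq0$ ranges over a bounded set and has distance at most $\epsilon\le1$ from $\bar X+\mathcal M^\perp$, then its distance from $F(\mathcal M,\bar X)$ is $O(\epsilon^{2^{-d}})$.*

Let $(X^*,S^*)$ be an optimal pair. The primal and dual optimal sets are $F(\mathcal A+\mathbb RS^*,X^*)$ and $F(\mathcal L+\mathbb RX^*,S^*)$. We define

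$$d_P:=\operatorname{sd}(\mathcal A+\mathbb RS^*,X^*),\qquad d_D:=\operatorname{sd}(\mathcal L+\mathbb RX^*,S^*),\qquad d:=\max\{d_P,d_D\}.$$

*Remark 5.* In [9], $d$ is defined for the joint primal-dual system, and this gives the same number. A reducing pair for that system has the form $(A+\theta S^*,\Lambda+\theta X^*)$ with $A\in\mathcal A$, $\Lambda\in\mathcal L$ and $A\bullet X^*+\Lambda\bullet S^*=0$. Both summands are nonnegative, so both vanish, and the pair reduces the two sides separately. Conversely, a primal and a dual reducing matrix can be given the same $\theta$ by adding a nonnegative multiple of $S^*$ or $X^*$.

Exchanging the primal and the dual exchanges $\mathcal A$ with $\mathcal L$, $m$ with $\bar n-m$, $r$ with $s$, and $d_P$ with $d_D$. A congruence $\mathcal A\mapsto g^T\mathcal Ag$, with $g$ nonsingular, maps instances to instances and preserves their type and degrees.

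To verify the interior point condition, we use the following consequence of the Schur complement criterion.

(∗) If $Z$ is positive definite on $V$, and $Z'$ is positive semidefinite on $V'\supseteq V$ with kernel $V$, then $Z+\lambda Z'$ is positive definite on $V'$ for large $\lambda$.

**DEFINITION 6.** *A statement holds for generic $\mathcal A$ if it holds outside a semialgebraic subset of smaller dimension in the Grassmannian. We let $\delta(n,m)$ be the least integer such that, for generic $\mathcal A$, every instance has $d\le\delta(n,m)$.*

In particular, a generic statement holds with probability one whenever $(A^1,\dots,A^m)$ has a density.

## 3. Dimensions of the optimal partition

The next theorem replaces the rank inequalities of [1, 11] when $b$ and $C$ are arbitrary.

**THEOREM 7.** *Let $r+t+s=n$ and $t\ge1$. Suppose that*

$$r,s\ge1,\qquad 2\le m\le\bar n-2,\qquad \tau(r-s)<m,\qquad \tau(s-r)<\bar n-m.\tag{4}$$

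*Then every $\mathcal A$ in some nonempty open set has an instance of type $(r,t,s)$. If (4) fails, then generic $\mathcal A$ has no such instance.*

*Proof.* Consider an instance of type $(r,t,s)$, and let $X^*$ have range $\mathcal B$. If $r=0$, then $b=0$ and every dual feasible solution is optimal, which contradicts $t\ge1$. Hence $r\ge1$.

By Lemma 1, some $Z\in\mathcal A$ satisfies $Z\bullet X^*=0$ and $0\ne Z|_{\mathcal B+\mathcal T}\succeq0$. Then $Z\mathcal B\subseteq\mathcal N$, so $Z$ has corank at least $r-s$. The matrices of corank at least $r-s$ have codimension $\tau(r-s)$. Thus a generic $\mathcal A$ contains a nonzero one only if $\tau(r-s)<m$.

If $S^0\succ0$ is dual feasible, then $S^0-S^*\in\mathcal A$ has positive inner product with $X^*$. It is therefore independent of $Z$, and $m\ge2$. The other conditions in (4) follow by duality.

Conversely, assume (4). Split $\mathbb R^n$ into coordinate subspaces $\mathcal B,\mathcal T,\mathcal N$ of dimensions $r,t,s$. Let $\mathcal E_{\mathcal B}$ consist of the symmetric matrices supported on the $\mathcal{BB}$, $\mathcal{BT}$ and $\mathcal{TB}$ blocks, and define $\mathcal E_{\mathcal N}$ analogously. Then
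$$\dim\mathcal E_{\mathcal B}+\dim\mathcal E_{\mathcal N}=\bar n-\tau(t)-rs\le\bar n-2.$$
Hence $\dim\mathcal E_{\mathcal B}\le m-1$ or $\dim\mathcal E_{\mathcal N}\le\bar n-m-1$. By duality, we may assume the latter.

Take an $r\times s$ matrix $Y$ of full rank, and put

$$Z:=\begin{bmatrix}0&0&Y\\0&I&0\\Y^T&0&0\end{bmatrix},\qquad \Lambda:=\begin{bmatrix}0&0&-\theta Y\\0&I&0\\-\theta Y^T&0&0\end{bmatrix},$$

where $\theta$ is chosen so that $Z\bullet\Lambda=0$. Let $K:=\ker Y^T\subseteq\mathcal B$, and let

$$\mathcal U:=\operatorname{span}\{Z,P_{\mathcal B}\}\ \subseteq\ \mathcal V:=\{\Lambda,P_{\mathcal N}\}^\perp.$$

We choose an $m$-dimensional $\mathcal A$ with $\mathcal U\subseteq\mathcal A\subseteq\mathcal V$ such that

$$\mathcal A|_K=\mathbb S(K),\qquad \mathcal A\cap\mathcal E_{\mathcal N}=\{0\}.\tag{5}$$

Both are Zariski open conditions on an irreducible family, so it suffices to meet them separately.

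- The first can be met because $\mathbb S(K)\subseteq\mathcal V$, $P_{\mathcal B}|_K=P_K$, and $\dim\mathbb S(K)=\tau(r-s)\le m-1$.
- The second can be met because $\mathcal U\cap\mathcal E_{\mathcal N}=\{0\}$ and $m+\dim(\mathcal V\cap\mathcal E_{\mathcal N})=m+\dim\mathcal E_{\mathcal N}-1\le\dim\mathcal V$.

Let $\pi$ be the orthogonal projection onto $\mathcal E_{\mathcal B}$. The map $(g,A)\mapsto\pi(g^TAg)$, with $A\in\mathcal A$, vanishes at $(I,Z)$. If $X\in\mathcal E_{\mathcal B}$ is orthogonal to the image of its derivative at this point, then $X\in\mathcal L$ and $ZX=0$. Hence $X\in\mathcal L\cap\mathbb S(K)$, which is zero by (2) and (5). So the derivative is onto. By the implicit function theorem, every space near $\mathcal A$ is congruent to a space $\mathcal A'$ near $\mathcal A$ that contains a matrix $Z'\perp\mathcal E_{\mathcal B}$ near $Z$.

The second condition in (5) says that $\mathcal L$ projects onto $\mathcal E_{\mathcal N}$. Therefore $\mathcal L':=\mathcal A'^\perp$ contains a matrix $\Lambda'\perp\mathcal E_{\mathcal N}$ near $\Lambda$. Also, $\mathcal A'$ contains a matrix near $P_{\mathcal B}$, and $\mathcal L'$ contains one near $P_{\mathcal N}$.

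Choose $(b,C)$ for $\mathcal A'$ so that $X^*=P_{\mathcal B}$ and $S^*=P_{\mathcal N}$ are feasible, and hence optimal. By (∗), $\mathcal A'$ has an element that is positive definite on $\mathcal B+\mathcal T$. Adding a small multiple of it to $S^*$ gives a positive definite dual solution. A positive definite primal solution is obtained in the same way.

A primal optimal $X$ has range in $\mathcal B+\mathcal T$ and satisfies $Z'\bullet X=Z'\bullet X^*=0$. Thus its range lies in $\mathcal B$. Similarly, $\Lambda'$ confines the dual optimal solutions to $\mathcal N$. The type is therefore $(r,t,s)$. $\square$

For $n\ge3$ and $2\le m\le\bar n-2$, the type $(1,n-2,1)$ satisfies (4). Consequently, the elementary bound $d\le t+1$ gives no improvement for generic $\mathcal A$.

## 4. Upper bounds on the degree of singularity

**4.1. A dimension count.** For a subspace $V$ of dimension $v$, define

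$$a(V):=\dim(\mathcal L\cap\mathbb S(V)),\qquad c(V):=\dim\{A\in\mathcal A\mid A|_V=0\}.$$

By (2), $a(V)-c(V)=\tau(v)-m$.

**LEMMA 8.** *The following holds for generic $\mathcal A$. Let $V_1\subset\dots\subset V_l$ be any subspaces, with dimensions $v_j\in[\alpha,\beta]$, such that*

$$1\le a(V_1)<\dots<a(V_l),\qquad c(V_1)>\dots>c(V_l)\ge1.$$

*Then*

$$\sum_{j=1}^l|\tau(v_j)-m|\le\beta(n-\alpha).\tag{6}$$

*Proof.* Fix the integers $v_j$, $a_j=a(V_j)$ and $c_j=c(V_j)$, and first fix the flag as well. Order an orthonormal basis of $\mathbb S^n$ so that its first $\tau(v_j)$ elements span $\mathbb S(V_j)$ for every $j$.

If $\mathcal A\in\Omega_\Pi$, then exactly $c_j$ pivots come after position $\tau(v_j)$, and exactly $a_j$ non-pivots are among the first $\tau(v_j)$ positions. Number the non-pivots $x=1,2,\dots$ from the beginning, and the pivots $y=1,2,\dots$ from the end. Every pair with $x\le a_j$ and $y\le c_j$ is then an inversion.

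For each $j$, select the pairs $(x,c_j)$ with $c_j<x\le a_j$, and the pairs $(a_j,y)$ with $a_j<y\le c_j$. This selects $|a_j-c_j|$ inversions. No pair is selected twice, since the $a_j$ are distinct, the $c_j$ are distinct, and the two kinds lie on opposite sides of the diagonal. By Lemma 2, the spaces $\mathcal A$ with the given integers form a set of codimension at least $\sum_j|\tau(v_j)-m|$.

The flags form a manifold of dimension $\sum_j(v_j-v_{j-1})(n-v_j)$, where $v_0=0$. This is at most $\beta(n-\alpha)$. If (6) fails, the union of the above sets over all flags is therefore a semialgebraic set of positive codimension [2, Section 2.8]. There are only finitely many choices of the integers. $\square$

Let $\omega>0$ be defined by $\tau(\omega)=m$. Then $\omega=\sqrt{2m}+O(1)$, $\omega<n$, and

$$|\tau(v)-m|=\tfrac12|v-\omega|\,(v+\omega+1).\tag{7}$$

**LEMMA 9.** *Let $D\subseteq\{1,\dots,n\}$ satisfy*
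$$\sum_{v\in D\cap[\alpha,\beta]}|\tau(v)-m|\le\beta(n-\alpha)\qquad\text{whenever }0\le\alpha\le\beta,\ \alpha\le n.$$
*Then $|D|\le6\sqrt n+2$. If $m/n\to\infty$, then $|D|\le2\sqrt{n-\omega}+o(\sqrt n)$, uniformly in $D$.*

*Proof.* The interval $[0,\omega]$ and (7) give

$$\sum_{v\in D,\ v\le\omega}(\omega-v)\le2n.\tag{8}$$

If this sum has $l$ terms, then $l(l-1)/2\le2n$, so $l\le2\sqrt n+1$.

Next let $R>0$, and put $\phi(x):=2/(x(x-\omega))$ for $x>\omega$. By (7), $\phi(v)|\tau(v)-m|\ge1$ for $v>\omega$. Let $y(x)$ be the sum of $|\tau(v)-m|$ over $v\in D\cap(\omega+R,x]$, so that $y(x)\le nx$. Then

$$
\begin{aligned}
|D\cap(\omega+R,\infty)|&\le\int_{\omega+R}^\infty y(x)\,(-\phi'(x))\,dx\\
&\le n\Big((\omega+R)\phi(\omega+R)+\int_{\omega+R}^\infty\phi(x)\,dx\Big)\le\frac{4n}R.
\end{aligned}\tag{9}
$$

At most $R+1$ integers lie in $(\omega,\omega+R]$. Taking $R=2\sqrt n$ proves the first claim.

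For the second, take $R:=(\omega\sqrt n)^{1/2}$. Then $\sqrt n=o(R)$ and $R=o(\omega)$. By (8) and (9), at most $6n/R=o(\sqrt n)$ elements of $D$ are farther than $R$ from $\omega$. Suppose that $l$ elements remain. Their distances from $\omega$ add up to at least $(l^2-1)/4$, because they are distinct integers. The interval $[\omega-R,\omega+R]$ gives

$$\frac{l^2-1}4\,(\omega-R)\le(\omega+R)(n-\omega+R).$$

Hence $l^2\le4(n-\omega)+o(n)$. $\square$

**4.2. Application to facial reduction.** The following theorem allows some additional constraints that are not generic. It does not require the interior point condition.

**THEOREM 10.** *For generic $\mathcal A$, every subspace $\mathcal M\supseteq\mathcal A$ of dimension $m+\kappa$ and every $\bar X\succeq0$ satisfy*

$$\operatorname{sd}(\mathcal M,\bar X)\le\min\{m+\kappa,\ \bar n-m+1,\ 6\sqrt n+4+\kappa\}.$$

*If $m/n\to\infty$, then also $\operatorname{sd}(\mathcal M,\bar X)\le2\sqrt{n-\omega}+\kappa+o(\sqrt n)$, uniformly in $\mathcal M$ and $\bar X$.*

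*Proof.* Take a greedy chain $V_0\subsetneq\dots\subsetneq V_\ell$, and put $a_j:=a(V_j)$ and $c_j:=c(V_j)$. It suffices to bound $\ell$.

We first show that $\mathcal M^\perp\cap\mathbb S(V_j)\ne\mathcal M^\perp\cap\mathbb S(V_{j-1})$ for $2\le j\le\ell$. Otherwise the matrix

$$Z_{j-1}|_{V_{j-1}}+P_{V_j\ominus V_{j-1}}$$

is orthogonal to $\mathcal M^\perp\cap\mathbb S(V_j)$, and so belongs to $\mathcal M|_{V_j}$ by (2). It is positive semidefinite and orthogonal to $\bar X$, and its kernel in $V_j$ is $V_{j-2}$. This contradicts the greedy choice of $Z_j$. Since $\mathcal M^\perp\subseteq\mathcal L$, we obtain

$$a_1<a_2<\dots<a_\ell\le\bar n-m.$$

In particular, $\ell\le\bar n-m+1$.

The spaces $\mathcal M_j:=\{Z\in\mathcal M\mid Z|_{V_j}=0\}$ decrease strictly, because $Z_{j+1}\in\mathcal M_j\setminus\mathcal M_{j+1}$. Thus $\ell\le m+\kappa$. Their images in $\mathcal M/\mathcal A$ can decrease at most $\kappa$ times. At every other step $\mathcal M_j\cap\mathcal A$ decreases, which means that $c_j>c_{j+1}$. Therefore

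$$D:=\{\dim V_j\mid 2\le j\le\ell-1,\ c_j>c_{j+1}\}$$

has at least $\ell-2-\kappa$ elements.

Along the corresponding subspaces, $a$ is positive and strictly increasing, and $c$ is positive and strictly decreasing. Lemma 8 applies to every subfamily of them. So $D$ satisfies the hypothesis of Lemma 9, and the remaining bounds follow from $\ell\le|D|+2+\kappa$. $\square$

## 5. Lower bounds on the degree of singularity

We construct a Schubert cell in which an open set of spaces has instances with $d_P=k+1$. We then show that the congruence images of these spaces fill an open subset of the Grassmannian.

**5.1. A cell of singular problems.** Use the standard orthonormal basis $E_{(i,c)}$, $i\le c$, of $\mathbb S^n$. Order the positions by the column $c$, and within a column by the row $i$. Given positive integers $r$ and $k$, let $v_j:=r+j$ and $V_j:=\operatorname{span}\{e_1,\dots,e_{v_j}\}$ for $0\le j\le k$. Define

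$$\mathcal I:=\{(v_j,v_j)\mid1\le j\le k\},\qquad \mathcal O:=\{(1,v_j)\mid2\le j\le k\}.$$

All other positions are called *free*. The number of free positions in the first $v_j$ columns is

$$f_0=\tau(r),\qquad f_j=\tau(v_j)-2j+1\quad(1\le j\le k).$$

We call a triple $(r,k,h)$ of positive integers *admissible* if $h\le\min\{k,r+1\}$ and

$$f_{h-1}\le m-k\le f_h,\tag{10}$$

$$k+\tau(k-h+1)+\tau(h-1)+(h-1)\Big\lceil\frac{\tau(h-1)}r\Big\rceil\le n-r-k.\tag{11}$$

Fix an admissible triple. Let $\Pi$ consist of $\mathcal I$ and the first $m-k$ free positions. By (10), the free pivots lie in columns at most $v_h$, and the free non-pivots lie in columns at least $v_h$. In particular, all positions in the first $r$ columns are pivots.

For $\mathcal A(z)\in\Omega_\Pi$, abbreviate $A_j:=A_{(v_j,v_j)}$ and $X_j:=X_{(1,v_j)}$ in (3). By the definition of the cell,

$$A_j|_{V_j}=e_{v_j}e_{v_j}^T,\qquad X_j\in E_{(1,v_j)}+\mathbb S(V_{j-1}).\tag{12}$$

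We call $z$ *good* if

- (G1) $X_j$ is positive definite on $V_{j-1}\ominus V_0$ for $2\le j\le k$;
- (G2) no nonzero $A\in\mathcal A(z)$ satisfies $AV_0=\{0\}$.

Both conditions are open. By (2), (G2) is equivalent to $\mathcal L|_{V_0^\perp}=\mathbb S(V_0^\perp)$.

**LEMMA 11.** *If $z$ is good, then $X^*=P_{V_0}$ and $S^*=P_{V_k^\perp}$ are optimal for an instance of $\mathcal A(z)$ of type $(r,k,n-r-k)$ with $d_P=k+1$.*

*Proof.* Choose $(b,C)$ so that $X^*$ and $S^*$ are feasible. They are complementary, and hence optimal.

By (G2), some element of $\mathcal L$ is positive definite on $V_0^\perp$, which gives a positive definite primal solution. All positions in the first $r$ columns are pivots, so some element of $\mathcal A(z)$ is positive definite on $V_0$. Using (∗) with $A_1,\dots,A_k$ in turn, we find one that is positive definite on $V_k$. This gives a positive definite dual solution.

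By (G2), $S^*$ is the only dual optimal solution. A primal optimal solution is orthogonal to $S^*,A_k,\dots,A_1$, so by (12) its range lies in $V_0$. This determines the type and gives $d_P\le k+1$.

Consider any reducing chain, listed downward as $\mathbb R^n=W_0\supsetneq W_1\supsetneq\cdots$. Its matrices have the form $Z=\theta S^*+A$ with $A\in\mathcal A(z)$. The first of them satisfies $ZV_0=\{0\}$. Then $A=0$ by (G2), and $W_1=V_k$.

Suppose that $W_i\supseteq V_j$ for some $j$ with $2\le j\le k$, and let $Z$ be the matrix used on $W_i$. Then $Z|_{V_j}\succeq0$, and its first $r$ rows vanish because $Z\bullet X^*=0$. Moreover, $Z\bullet X_j=0$. By (12) and (G1), this forces $Z|_{V_{j-1}}=0$, so $W_{i+1}\supseteq V_{j-1}$.

Inductively $W_k\supseteq V_1$, and at least $k+1$ steps are needed to reach $V_0$. $\square$

**5.2. Stability under perturbation.**

**LEMMA 12.** *If $(r,k,h)$ is admissible, then there is a nonempty open set of $m$-dimensional spaces, each of which is congruent to $\mathcal A(z)$ for a good $z$.*

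*Proof.* Let $\mathcal A(z)\in\Omega_\Pi$, and apply the congruence with $g=I+\epsilon\Gamma$. To first order, the chart coordinate $z_{pq}$ changes by

$$\epsilon\,(\Gamma^TA_p+A_p\Gamma)\bullet X_q=2\epsilon\operatorname{tr}\big((A_pX_q)^T\Gamma\big).$$

The coordinates that are not inversions vary freely in the cell. Hence the map $(g,z)\mapsto g^T\mathcal A(z)g$ is a submersion at $(I,z)$ provided that

- (G3) the matrices $A_pX_q$, where $(p,q)$ ranges over the inversions, are linearly independent.

It suffices to find one $z$ that satisfies (G1), (G2) and (G3). The first condition is open, and the other two are Zariski open in the affine space $\Omega_\Pi$. We may therefore satisfy them separately.

Every pivot lies in the first $v_k$ columns. Thus, for each pivot $p$ and each $c>v_k$, the first $v_k$ entries of row $c$ of $A_p$ form a vector $y_{p,c}\in\mathbb R^{v_k}$ that we may choose arbitrarily. There are $n-r-k$ such *outer rows*.

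For (G1), take $X_j=E_{(1,v_j)}+P_{V_{j-1}\ominus V_0}$. This is possible because $\mathcal I\subseteq\Pi$.

For (G2), suppose that $\sum_p\lambda_pA_p$ annihilates $V_0$. Then $\lambda_p=0$ for every pivot in the first $r$ rows. At most $k+\tau(h-1)$ pivots remain. By (11), we can assign a different outer row $c$ to each of them. Put $y_{p,c}=e_1$ for these assignments, and set all the other vectors to zero. The remaining coefficients then vanish.

For (G3), take

$$X_j=E_{(1,v_j)}+\operatorname{diag}(1^{j-2},2^{j-2},\dots,r^{j-2},0,\dots,0),\qquad2\le j\le k.$$

Suppose that $\sum\lambda_{pq}A_pX_q=0$, where the sum is over the inversions, and put $M_p:=\sum_q\lambda_{pq}X_q$. Each $M_p$ lies in $\mathbb S(V_k)$. By (3), the coordinate of $M_p$ at a non-pivot $q<p$ is $\lambda_{pq}$. Outer row $c$ of the relation reads

$$\sum_py_{p,c}^TM_p=0.\tag{13}$$

We assign disjoint sets of outer rows to single pivots and to groups of pivots. In each row, the vectors of all pivots to which it is not assigned are zero.

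*Pivots in $\mathcal I$.* To $p=(v_j,v_j)$ assign one row with vector $e_1$, and one row with vector $e_i$ for each $i$ with $v_h\le i\le v_j$. By (13), these rows of $M_p$ vanish. Every non-pivot before $p$ is either in $\mathcal O$, and hence in row $1$, or in one of the columns $v_h,\dots,v_j$. So all $\lambda_{pq}$ vanish. This uses $k+\tau(k-h+1)$ outer rows in total.

*Free pivots.* A free pivot has inversions only if it lies in a column $v_j$ with $2\le j\le h$. These inversions are with $(1,v_2),\dots,(1,v_j)$. We divide such pivots into groups of at most $r$ members, and give each group a width $w$:

- for each $j$, the free pivots $(i,v_j)$ with $i\le r$ form a group of width $j-1$;
- the remaining pivots, at most $\tau(h-1)$ in number, form at most $\lceil\tau(h-1)/r\rceil$ groups of width $h-1$.

For a member $p$ of a group of width $w$, the leading $r\times r$ block of $M_p$ is $\operatorname{diag}(\psi_p(1),\dots,\psi_p(r))$. Here $\psi_p$ is a polynomial of degree less than $w$, whose coefficients are the $\lambda_{pq}$.

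Label the members of the group by distinct residues $\iota(p)$ modulo $r$, and assign $w$ outer rows to the group. In the $\nu$th of these rows, use the vector $e_{\iota(p)+\nu}$ for $p$, with the index reduced to $\{1,\dots,r\}$. Within a row, different members receive different vectors. Thus (13) gives $\psi_p(\iota(p)+\nu)=0$ for $\nu=1,\dots,w$. Since $w\le h-1\le r$, these are $w$ distinct roots, and $\psi_p=0$.

The total number of rows used is at most the left-hand side of (11). So the assignment is possible, and (G3) holds. $\square$

**5.3. The generic worst case.** Put $u:=n-\sqrt{2\bar m}$. Since $\bar m\le\bar n/2$, we have $(1-2^{-1/2})n-1\le u\le n$.

**THEOREM 13.** *For $1\le m\le\bar n-1$,*

$$\min\{\bar m,\ \sqrt{2u}-\tfrac52\}\ \le\ \delta(n,m)\ \le\ \min\{\bar m+1,\ 6\sqrt n+5\}.$$

*In particular, $\delta(n,m)=\Theta(\min\{\bar m,\sqrt n\})$. If $\bar m/n\to\infty$, then*

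$$\delta(n,m)=(2+o(1))\sqrt{n-\sqrt{2\bar m}}.$$

*Proof.* The upper bounds follow from Theorem 10 with $\kappa\le1$, applied to $\mathcal A$ for $d_P$ and to $\mathcal L$ for $d_D$.

For the lower bounds, we may assume by duality that $m=\bar m$. By Lemmas 11 and 12, every admissible triple gives $\delta(n,m)\ge k+1$. Also $\delta(n,m)\ge1$, because $\mathcal B$ and $\mathcal N$ cannot both equal $\mathbb R^n$.

Let $k:=\min\{m-1,\lfloor\sqrt{2u}-5/2\rfloor\}$. If $k<1$, there is nothing to prove. Otherwise take $h=1$, and let $r\ge1$ be the largest integer with $\tau(r)\le m-k$. Then (10) holds. Condition (11) becomes $k(k+5)/2\le n-r$, which holds because $k(k+5)\le2u$ and $r\le\sqrt{2m}$. This proves the first lower bound.

Now let $m/n\to\infty$, and fix $0<\epsilon<1$. Put $k:=\lfloor(2-\epsilon)\sqrt u\rfloor$ and $r:=\lfloor\omega-k/2\rfloor$. Then $k=o(\omega)$, and uniformly for $0\le j\le k$,

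$$f_j-(m-k)=(1+o(1))\,\omega\,(r+j-\omega)+O(k).$$

For large $n$, this is negative when $j\le k/2-1$ and positive when $j\ge k/2+2$. Hence (10) holds for some $h=k/2+O(1)$, and $h\le\min\{k,r+1\}$.

The left-hand side of (11) is

$$\frac{k^2}4+O(k)+O\Big(\frac{k^3}r\Big)=\Big(1-\frac\epsilon2\Big)^2u+o(n),$$

while the right-hand side is $u+o(n)$. The triple is therefore admissible for large $n$. Since $\epsilon$ is arbitrary, the result follows. $\square$

## 6. Identification of the optimal partition

For an instance of type $(r,t,s)$ with $t\ge1$, the largest vanishing eigenvalues on the central path are $\lambda_{[r+1]}(X(\mu))$ and $\lambda_{[s+1]}(S(\mu))$. The threshold tests of [9] succeed only after these eigenvalues have become small. A large degree of singularity does not by itself determine their rate of decay, so we estimate this rate directly for our instances.

**THEOREM 14.** *As $\mu\to0$, the following hold, with constants that depend on the instance.*

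1. *For generic $\mathcal A$ and every instance with $t\ge1$, both $\lambda_{[r+1]}(X(\mu))$ and $\lambda_{[s+1]}(S(\mu))$ are $O(\mu^\gamma)$, where $\gamma=2^{-\delta(n,m)}\ge2^{-6\sqrt n-5}$.*
2. *If $(r,k,h)$ is admissible, then every $\mathcal A$ in some nonempty open set has an instance with $\dim\mathcal B=r$ and $\lambda_{[r+1]}(X(\mu))=\Omega(\mu^{2^{-k}})$.*

*Proof.* The central solutions are bounded as $\mu\to0$ and have duality gap $n\mu$. So the first part follows from Lemma 4 and Theorem 13.

A congruence changes eigenvalues by bounded factors. For the second part, it is therefore enough to consider the instance of Lemma 11.

Let $Q_j:=P_{V_j\ominus V_0}$ for $1\le j\le k$, and $Q_{k+1}:=Q_{k+2}:=P_{V_0^\perp}$. By (G2), we can extend $X_2,\dots,X_k$ by matrices $X_{k+1},X_{k+2}\in\mathcal L$ with

$$X_{k+1}|_{V_0^\perp}=Q_k,\qquad X_{k+2}|_{V_0^\perp}=Q_{k+1}.$$

By (12) and (G1), there is $\eta>0$ such that $X_j|_{V_0^\perp}\succeq\eta Q_{j-1}$ for $2\le j\le k+2$. The off-diagonal block $H_j:=P_{V_0}X_jP_{V_0^\perp}$ satisfies $H_j=H_jQ_j$.

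Consider

$$X:=X^*+\sum_{j=2}^{k+2}\epsilon_jX_j,\qquad \epsilon_{j+1}:=\frac{2\beta}\eta\,\epsilon_j^2,$$

where $\beta:=1+2(k+1)\max_j\|H_j\|^2$ and $\epsilon_2>0$ is small. The leading $r\times r$ block of $X$ is at least $I/2$. Its Schur complement is at least

$$\eta\sum_{j=2}^{k+2}\epsilon_jQ_{j-1}-\beta\sum_{j=2}^{k+2}\epsilon_j^2Q_j.$$

This matrix is positive semidefinite. Indeed, each negative term with $j\le k+1$ is half of the next positive term, and the last negative term is at most half of the last positive term when $\epsilon_2$ is small.

Thus $X$ is primal feasible. Its objective value exceeds the optimal value by $S^*\bullet X=(n-r-k)\epsilon_{k+2}$, which is a constant multiple of $\epsilon_2^{2^k}$. Choose $\epsilon_2$ so that this gap equals $\mu$.

On $V_1$, the last diagonal entry of $X$ is at least $\eta\epsilon_2$, and the off-diagonal entries are $O(\epsilon_2)$. By interlacing, $\lambda_{[r+1]}(X)\ge\eta\epsilon_2/2$ for small $\mu$.

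Finally, $X\bullet S(\mu)\le(n+1)\mu$ and $S(\mu)=\mu X(\mu)^{-1}$. Hence $X\preceq(n+1)X(\mu)$, and the claim follows. $\square$

Take the triples from the proof of Theorem 13, and exchange the primal and the dual if $m>\bar n/2$. For $\bar m\ge2$ and large $n$, the best decay exponent valid for generic constraint matrices is then $2^{-\Theta(\min\{\bar m,\sqrt n\})}$. If $\bar m/n\to\infty$, it is $2^{-(2+o(1))\sqrt u}$.

## 7. Concluding remarks

For generic constraint matrices, the right-hand side and the objective can still produce a subspace $\mathcal T$ of dimension $n-2$, but they cannot produce a degree of singularity above $6\sqrt n+5$. This bound is smaller than $n-1$ for $n\ge48$. It replaces the worst-case factor $2^{n-1}$ in the iteration bound of [9, Corollary 19] by $2^{O(\sqrt n)}$. The condition number $\sigma$ and the error bound constant in that result still depend on the instance, and we have not estimated them. By Theorem 10, a fixed number of nongeneric constraints, such as a trace normalization, changes the bound on $d_P$ only by an additive constant.

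Two questions remain open. First, we have determined only the order of $\delta(n,m)$, and not its leading constant, when $\bar m$ is between orders $\sqrt n$ and $n$. Second, our lower bounds hold on nonempty open sets, and hence with positive probability for Gaussian constraint matrices. We do not know whether this probability tends to one as $n\to\infty$.
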